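# Best accuracy of statically corrected shell models for lithium-ion batteries: the exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery observers often rely on models that divide a spherical electrode particle into $N$ shells. Khalil, Postoyan and Raël correct the surface concentration of such a model by one scalar gain, chosen to cancel the asymptotic error for constant currents. We ask how accurate the corrected model can be for arbitrary currents when the shell radii are chosen freely. We assume constant diffusivity and a uniform initial profile, and we measure the error by its $\mathcal L_2$ gain. Without the correction, the error is at least of order $1/N$ for all radii. With it, the smallest error is $\exp(-N^{2/5})$, up to powers of $\log N$ in the exponent. We prove both the upper and the lower bound. The results are asymptotic in $N$, and the radii are obtained by a fixed-point argument.

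## I. Introduction

The voltage of a lithium-ion cell depends on the lithium concentration at the surface of its electrode particles. Single particle models compute this concentration from a diffusion equation, which is discretized before an observer is designed. It is therefore useful to know what accuracy a given number of states allows.

The literature offers several answers. Conservative schemes for spherical diffusion are compared in [2], and reduced formulations, including finite differences with unequal spacing, are studied in [3]. The closest theory is that of optimal grids [4], [5], reviewed in [6]. It chooses primary and dual steps independently, so that the boundary response is a good rational approximant, and reaches rates of the form $\exp(-\text{const}\sqrt N)$. This theory does not apply to the shell models of [1]. There, a single sequence of radii fixes both the volumes and the conductances, and the scheme is only of first order.

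In [1], the difference between the surface and mean concentrations is multiplied by a gain. The error is proved to vanish asymptotically for constant currents and arbitrary radii. For varying currents, improvements are observed on shells of equal volume. To our knowledge, the accuracy attainable by this class of models has not been studied.

In this work, we determine it up to logarithmic factors in the exponent. We first show that the correction is equivalent to a change of the radial coordinate. We then prove that an error $e^{-p}$ requires about $p^{5/2}$ shells, so that the root-exponential rates of optimal grids are out of reach. Afterwards, we construct radii for which about $p^{5/2}$ shells suffice. Hence a gain designed for constant currents can make a first-order scheme converge faster than every power of $1/N$, uniformly over all frequencies.

Some ideas are borrowed. The change of coordinate is a double commutation transform [7]. Lemma 4 uses the Bernstein–Szegő construction [8], and Lemma 5 is related to the nearly Gaussian amplitude of Bessel–Thomson filters [9]. Lemma 7 is in the spirit of exponentially accurate averaging [10]. All are proved here in the form needed.

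Section II presents the models and Section III the main result. The lower bound is proved in Section IV, and the radii are designed in Section V. Section VI concludes.

**Notation.** The letter $C$ denotes positive absolute constants, which may change from line to line. The Laplace variable is $s=\kappa^2$, and $Z(t):=\cosh t-\sinh(t)/t$. Symbols introduced in Section IV or V are local to that section. The Appendix uses those of Section V.

## II. Preliminaries on the class of corrected models

**Standing Assumption.** The particle is a sphere with constant diffusivity. The diffusion equation and its discretization start from the same uniform concentration. □

We normalize the radius and the diffusivity to one and subtract the initial concentration. For an input $u$ proportional to the cell current,
$$\partial_tc=r^{-2}\partial_r(r^2\partial_rc),\qquad \partial_rc(0,t)=0,\qquad \partial_rc(1,t)=u(t)/3. \tag{1}$$
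The transfer function from $u$ to $c(1,\cdot)$ is
$$G(s)=\frac{\sinh\kappa}{3\kappa Z(\kappa)}=\frac1s+H(s),\qquad H(0)=\frac1{15}.$$

A mesh $\mathbf r$ consists of radii $0=r_0<\dots<r_N=1$, with $N\ge2$. Let $h_i:=r_{i+1}-r_i$, $m_i:=(r_i^3-r_{i-1}^3)/3$ and $\rho_i:=h_i/r_i^2$. The model of [1] is
$$m_i\dot c_i=J_i-J_{i-1},\qquad J_i=\frac{c_{i+1}-c_i}{\rho_i}\ \ (0<i<N),\qquad J_0=0,\quad J_N=\frac u3. \tag{2}$$
We write its transfer function from $u$ to $c_N$ as $1/s+H_{\mathbf r}(s)$. By self-adjointness, $H$ and $H_{\mathbf r}$ are sums of terms $a/(s+b)$ with $a,b>0$.

Let $\bar c:=3\sum m_ic_i$. The corrected surface concentration $\bar c+K(c_N-\bar c)$ has transfer function $G_{\mathbf r,K}:=1/s+KH_{\mathbf r}$. The $\mathcal L_2$ gain from $u$ to its error is
$$E(\mathbf r,K):=\sup_{\operatorname{Re}s\ge0}|KH_{\mathbf r}(s)-H(s)|.$$

For $u=1$ we have $J_i\to r_i^3/3$, whence $H_{\mathbf r}(0)=\frac13\sum r_i^4h_i$. The gain of [1] is $K_{\mathbf r}:=H(0)/H_{\mathbf r}(0)$. It satisfies
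$$0<1-1/K_{\mathbf r}=1-5\sum r_i^4h_i\le10\sum h_i^2. \tag{3}$$
Since $|H_{\mathbf r}(s)|\le H_{\mathbf r}(0)$ for $\operatorname{Re}s\geq0$, we also have
$$E(\mathbf r,K_{\mathbf r})\le2E(\mathbf r,K)\qquad\text{for all }K\in\mathbb R. \tag{4}$$

## III. Best achievable accuracy

### A. Main result

Let $E_N$ be the infimum of $E(\mathbf r,K_{\mathbf r})$ over all meshes with $N$ shells.

**Theorem 1.** There exist $B,C>0$ such that the following holds for all sufficiently large $N$.

(i) The best corrected model satisfies
$$\exp\!\big(-CN^{2/5}(\log N)^{1/5}\big)\le E_N\le\exp\!\big(-N^{2/5}(\log N)^{-B}\big).$$

(ii) Without correction, $E(\mathbf r,1)\ge1/(CN)$ for every mesh.

(iii) For shells of equal width or equal volume, $E(\mathbf r,K_{\mathbf r})\ge1/(CN)$. □

Theorem 1 shows that the fast rate needs both the gain and a suitable mesh. By (4), no other scalar gain improves it. For Lipschitz open circuit voltages, the upper bound passes to the cell voltage, up to a constant factor.

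**Remark 1.** The exponent can be understood as follows. An error $e^{-p}$ requires about $p$ dyadic layers under the surface, each containing about $1/(K-1)$ shells. At spatial frequency $p$, numerical dispersion causes a phase error of order $p^3(K-1)^2$. The innermost shells can compensate for a small phase error, but not for a large one. This leads to $K-1\approx p^{-3/2}$ and $N\approx p^{5/2}$. □

### B. An equivalent ladder

From now on, $\phi_i=(c_i,J_i)$ denotes the column vector of polynomials in $s$ defined by
$$\phi_1=(1,sm_1),\qquad \phi_{i+1}=T(\rho_i,m_{i+1})\phi_i,\qquad T(\rho,m):=\begin{pmatrix}1&\rho\\ sm&1+sm\rho\end{pmatrix}. \tag{5}$$
We call (5) a ladder. Its transfer function is $c_N/(3J_N)$.

**Lemma 1.** Let $K=1+\delta\ge1$ and $r(x):=x(K-\delta x^3)^{-1/3}$. Define $x_i\in[0,1]$ by $r(x_i)=r_i$. The ladder with coefficients
$$\tilde m_i=\frac{x_i^3-x_{i-1}^3}3,\qquad \tilde\rho_i=\gamma(x_i,x_{i+1})\frac{x_{i+1}-x_i}{x_i^2},\qquad \gamma(x,x'):=r'(x)\frac{r(x')-r(x)}{x'-x} \tag{6}$$
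has transfer function $G_{\mathbf r,K}$, and the same $J_N$ as the original ladder. □

**Proof.** Let $q_i:=1+\delta r_i^3$, so that $x_i^3=Kr_i^3/q_i$. Then $\tilde m_i=Km_i/(q_iq_{i-1})$ and $\tilde\rho_i=q_i^2\rho_i/K$. Set
$$\tilde J_i:=KJ_i/q_i,\qquad \tilde c_i:=q_ic_i-3\delta J_i/s=q_{i-1}c_i-3\delta J_{i-1}/s .$$
The two expressions for $\tilde c_i$ give $\tilde c_1=1$, $\tilde c_{i+1}-\tilde c_i=\tilde\rho_i\tilde J_i$ and $\tilde J_i-\tilde J_{i-1}=s\tilde m_i\tilde c_i$. Since $q_N=K$, we have $\tilde J_N=J_N$ and $\tilde c_N/(3\tilde J_N)=G_{\mathbf r,K}$. ■

We drop the tildes and use ladder (6), unless the original ladder is specified. The error is encoded by
$$W(\kappa):=c_N\,\kappa Z(\kappa)-J_N\sinh\kappa=3\kappa Z(\kappa)J_N\,(G_{\mathbf r,K}-G). \tag{7}$$
This function is odd and entire, and it is $O(\kappa^5)$ at the origin.

### C. Number of shells near the surface

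**Lemma 2.** Let $K\ge1$ and $\kappa\ge4$. If $n(\kappa)$ radii $r_i$ lie in $(1-2/\kappa,1-1/\kappa)$, then
$$\frac1{n(\kappa)+1}\le C\big(1-1/K+\kappa E(\mathbf r,K)\big).\qquad\square$$

**Proof.** For the original ladder and $s>0$, the ratio $c_N/J_N$ is the minimum of
$$\sum\frac{(j_i-j_{i-1})^2}{sm_i}+\sum\rho_ij_i^2$$
subject to $j_0=0$ and $j_N=1$. Similarly, $3G=\int_0^1(j'^2/s+j^2)r^{-2}dr$ for $j(r)=rZ(\kappa r)/Z(\kappa)$.

Take $j_i=j(r_i)$ and apply the Cauchy–Schwarz inequality to the first sum. With $f(r):=Z(\kappa r)^2/Z(\kappa)^2$, we obtain
$$3(H-H_{\mathbf r})\ge\sum_i\int_{r_i}^{r_{i+1}}(f(r)-f(r_i))\,dr\ge\frac1{C\kappa(n(\kappa)+1)}.$$
The last inequality holds because $f$ increases and $f'\ge\kappa/C$ on the given interval. On the other hand, $H-H_{\mathbf r}\le(1-1/K)H+E(\mathbf r,K)$ and $H\le C/\kappa$. ■

Taking $K=1$ and $\kappa=4$ proves item (ii) of Theorem 1. For the meshes of item (iii), $n(6N)=0$ and $K_{\mathbf r}\to1$ by (3). This proves item (iii).

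## IV. Lower bound

In this section, $K=K_{\mathbf r}$ and $E(\mathbf r,K)\le e^{-p}$, with $p$ large. We define
$$\mathcal P(\kappa):=J_N+(1+\kappa)c_N,\qquad \Lambda(\kappa):=\log\mathcal P(\kappa)-\kappa .$$
We show that dispersion makes $\Lambda$ negative on the real axis, that accuracy makes it nearly quadratic, and that its quadratic coefficient must be small.

### A. Numerical dispersion

Let $g(t):=t-2\operatorname{asinh}(t/2)$. Then $g(t)\ge\min(t,t^3)/C$ for $t\ge0$.

**Lemma 3.** We have $|c_N|+|J_N|\le Ce^{2|\kappa|}$ on $\mathbb C$, and
$$\sum_ig(\kappa h_i)\le-\Lambda(\kappa)+\log(9\kappa^2)\qquad(\kappa\ge1). \tag{8}$$
□

**Proof.** In the original ladder, consider $(\kappa c_i,J_i/r_i^2)$, with initial value $(\kappa,0)$ at $i=0$. Since $m_{i+1}\le h_ir_{i+1}^2$, each step is bounded componentwise by the action of
$$\begin{pmatrix}1&t\\ t&1+t^2\end{pmatrix},\qquad t=\kappa h_i.$$
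This matrix has norm $e^{t-g(t)}$. Thus $J_N\le\kappa\exp(\kappa-\sum g(\kappa h_i))$.

For ladder (6) and $\kappa\ge1$, we have $c_N\le3(1+1/15)J_N\le4J_N$. This gives (8). The complex bound follows because $c_N$ and $J_N$ have nonnegative coefficients. ■

### B. Orthogonality

Let $v_i:=x_i^3/3$, $Q_i:=J_i/s=\sum_{j\le i}m_jc_j$ and $t_i:=\sum_{1\le j<i}\rho_jv_j$. Induction in $c_i=1+s\sum_{j<i}\rho_jQ_j$ gives
$$|c_i-1|\le e^{|s|t_i}-1,\qquad |Q_i/v_i-1|\le e^{|s|t_i}-1. \tag{9}$$

**Lemma 4.** The polynomial $\mathcal P$ has no zero with $\operatorname{Re}\kappa\ge0$. Let
$$d\sigma:=\tfrac2\pi\,\omega^2|\mathcal P(\mathrm i\omega)|^{-2}d\omega\quad\text{on }(0,\infty),$$
and evaluate the ladder at $s=-\omega^2$. The $c_i$ are orthogonal for $\sigma$, the $Q_i$ with $i<N$ are orthogonal for $\omega^2\sigma$, and
$$\int c_i^2d\sigma=\frac1{m_i},\qquad \int Q_iQ_j\,d\sigma=v_{\min(i,j)},\qquad \int\omega^2Q_i^2d\sigma=\frac1{\rho_i}\ \ (i<N). \tag{10}$$
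Moreover, $\sigma(0,\Omega)\le C\Omega^6$ for $\Omega\ge1$. □

**Proof.** Let $\mathsf M:=\operatorname{diag}(m_i)$, let $\mathsf S$ be the matrix of the form $\sum|c_{i+1}-c_i|^2/\rho_i$, and let $\mathbf c:=(c_i)$. The matrix
$$A(\kappa):=\kappa^2\mathsf M+\mathsf S+(1+\kappa)e_Ne_N^\top$$
satisfies $A\mathbf c=\mathcal Pe_N$. It is singular exactly when $\mathcal P=0$.

At such a point $c_N\ne0$, because $\phi_N\neq0$. Hence $\mathbf c^*A\mathbf c=0$ is a quadratic equation for $\kappa$ with positive coefficients, and $\operatorname{Re}\kappa<0$.

Closing the contour to the right gives $\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\int_{\mathrm i\mathbb R}\kappa A^{-1}d\kappa=\mathsf M^{-1}$. We also have
$$A(\kappa)^{-1}-A(-\kappa)^{-1}=-\frac{2\kappa\,\mathbf c\mathbf c^\top}{\mathcal P(\kappa)\mathcal P(-\kappa)}.$$
Therefore $\int\mathbf c\mathbf c^\top d\sigma=\mathsf M^{-1}$. The other identities follow from the definition of $Q_i$ and from $c_i-c_{i+1}=\omega^2\rho_iQ_i$.

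Finally, let $i$ be the first index with $x_i\ge1/(2\Omega^2)$. For $j<i$, we have $\rho_jv_j=q_jr_jh_j/3$, with $q_j\le(1-x_j^3)^{-1}\le2$ and $r_j\le x_j$. Thus $t_i\le1/(3\Omega^2)$, and (9) gives $Q_i\ge v_i/2$ for $\omega\le\Omega$. By (10), $\sigma(0,\Omega)\le4/v_i\le C\Omega^6$. ■

### C. Consequence of accuracy

**Lemma 5.** There is an absolute constant $C_0$ such that, with $R:=p/C_0$, some $b\in[0,2/R]$ satisfies
$$\operatorname{Re}\Lambda(\kappa)=-bs\Big(1+O\Big(\frac{|s|}{R^2}\Big)\Big)+O\Big(\frac{|s|\log R}{R^2}\Big) \tag{11}$$
for all real $s$ with $|s|\le R^2/4$, where $\operatorname{Re}\kappa\ge0$. □

**Proof.** Write $\Lambda(\mathrm i\omega)=V(\omega)+\mathrm i\varphi(\omega)$, with $\Lambda(0)=0$. We first bound $\varphi$.

By Lemma 3 and (7), $|W|\le Ce^{4|\kappa|}$ on $\mathbb C$ and $|W|\le Ce^{4|\kappa|-p}$ on $\mathbb R$. The two-constants theorem on half-discs of radius $4R$ gives $|W|\le Ce^{16R-p/C}$ for $|\kappa|\le2R$.

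On this disc, $|\mathcal P'|\le A:=e^{CR}$. Suppose that $|\mathcal P(\mathrm i\omega_0)|=a\le1/2$ with $0\le\omega_0\le R$. Then $\omega_0\ge1/(2A)$, and $|\mathcal P(\mathrm i\omega)|\le2a$ on $[\omega_0,\omega_0+a/A]$. Lemma 4 forces $a\ge1/(CA^3R^6)$. Hence $|\mathcal P(\mathrm i\omega)|\ge e^{-CR}$ on $[0,R]$.

The identity $e^{-\kappa}\mathcal P(\kappa)-e^\kappa\mathcal P(-\kappa)=2W$ gives $\sin\varphi=W/(\mathrm i|\mathcal P|)$. For $C_0$ large, continuity of $\varphi$ and the Schwarz and Cauchy estimates now yield
$$|\varphi|+\omega|\varphi'|\le\omega^5e^{-R}\qquad\text{on }[0,R].$$

Next, $\Lambda/(s\sqrt{R^2+s})$ is analytic for $s\notin(-\infty,0]$. It is bounded near zero, since $\mathcal P=1+\kappa+O(\kappa^2)$, and it behaves like $-1/s$ at infinity. Cauchy's formula gives
$$-\frac{\Lambda}{s\sqrt{R^2+s}}=\int_R^\infty\frac{d\nu(\omega)}{\omega^2+s}-\frac1\pi\int_0^{R^2}\frac{\varphi(\sqrt t)\,dt}{t\sqrt{R^2-t}\,(t+s)},\qquad d\nu:=\frac{2V\,d\omega}{\pi\omega\sqrt{\omega^2-R^2}}. \tag{12}$$
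The density in the last integral, extended by zero to $t<0$, is Lipschitz on $t\le R^2/2$. This integral is therefore $O(R^Ce^{-R})$ for $|s|\le R^2/4$, including on the cut. Multiplying (12) by $s$ and letting $s\to+\infty$ shows that $\nu$ has total mass $1+o(1)$.

To bound the negative part $\nu_-$, note that $-V\le2\log\omega+2(\omega^{-2}e^{-V})^{1/2}$. By Lemma 4, the last term has bounded $\mathcal L_4$ norm on each interval $[2^kR,2^{k+1}R]$. Hölder's inequality shows that $\nu_-$ has mass at most $C\log R/R$.

Set $b:=R\int\omega^{-2}d\nu_+$. Then $b\le2/R$, and (12) gives (11). ■

### D. The innermost shells

If $b$ were large, $\sigma$ would be nearly Gaussian. The next proof shows that the geometry of the shells excludes this.

**Lemma 6.** For $p$ large, $b\le C\log R/R^2$. □

**Proof.** Otherwise, there is a sequence of meshes with $p\to\infty$ and $bR^2/\log R\to\infty$. Equations (8) and (11) at $\kappa=\sqrt R$ give $\max h_i\to0$. Thus $K\to1$ by (3), and $\gamma\to1$ uniformly.

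Divide the $x_i$ by $\sqrt{2b}$ and multiply $\omega$ by $\sqrt{2b}$. With the coefficients and $\sigma$ rescaled accordingly, (9) and (10) are unchanged. Now $x_N\to\infty$. By (11), the density of $\sigma$ converges locally uniformly to that of
$$d\sigma_\infty:=\tfrac2\pi\,\omega^2e^{-\omega^2}d\omega .$$
Along a subsequence, the sets $\{x_i\}$ converge in the Kuratowski sense to a closed set $\mathcal X\subset[0,\infty)$.

*Tails.* Let $x_i$ remain bounded and let $\Omega\ge1$. Let $\bar Q$ be the average of the $Q_j$, with weights $\rho_j$, over $x_i\le x_j<x_i+1/\Omega$. Lemma 4 gives
$$\int(\bar Q-Q_i)^2d\sigma=O(1/\Omega),\qquad \int\omega^2\bar Q^2d\sigma=\frac1{\sum\rho_j}=O(\Omega).$$
Hence $\int_{\omega>\Omega}Q_i^2\,d\sigma=O(1/\Omega)$. This justifies the passages to the limit below.

*Gaps.* We apply the following argument first to $\xi=0$. It produces a least positive element $\xi_1$ of $\mathcal X$, and we then apply it to $\xi=\xi_1$.

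Let $x_i\to\xi$ and $x_j\to\xi'>\xi$, with $\xi'$ finite. As $\mathcal X\cap(0,\xi)$ is empty, $\limsup t_j\le\xi'(\xi'-\xi)/3$. By (9), $|Q_j-Q_i|\le(v_j-v_i)e^{t_j\omega^2}$. If $\xi'$ is close to $\xi$, then (10) implies
$$d\le d^2\int e^{\omega^2/2}d\sigma_\infty,\qquad d:=(\xi'^3-\xi^3)/3.$$
This is impossible for small $d$. Hence there are consecutive radii with $x_i\to\xi$ and $x_{i+1}\to\xi'\in(\xi,\infty]$.

*Identification.* For these indices, $t_i\to0$. Thus $c_i$ and $Q_i/v_i$ tend to one locally uniformly. Since $c_{i+1}=c_i-\omega^2\rho_iQ_i$, the integral $\int_0^1c_{i+1}^2d\sigma$ stays away from zero, whatever the size of $\rho_iv_i$. The same holds if $i=0$, as $c_1=1$.

By (10), $m_{i+1}$ is bounded, so $\xi'<\infty$. Therefore $c_{i+1}\to1-t\omega^2$, where
$$t=\frac{\xi(\xi'-\xi)}3,\qquad \int(1-t\omega^2)^2d\sigma_\infty=\frac3{\xi'^3-\xi^3}. \tag{13}$$

The measure $\sigma_\infty$ has mass $1/(2\sqrt\pi)$. Its normalized second and fourth moments are $3/2$ and $15/4$. For $\xi=0$, (13) gives $\xi_1^3=6\sqrt\pi$.

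For $\xi=\xi_1$, the identity $\int c_{i+1}Q_i\,d\sigma=0$ gives $t=2/3$. The second equation in (13) then gives $\xi'^3=15\sqrt\pi$. The first equation would require
$$2=\xi_1(\xi'-\xi_1)=(6\sqrt\pi)^{2/3}\big((5/2)^{1/3}-1\big)=1.727\ldots,$$
a contradiction. ■

### E. Proof of the lower bound in Theorem 1

Lemma 6, together with (8) and (11) at $\kappa=R/2$, gives $\sum g(Rh_i/2)\le C\log R$. Hence
$$\sum_{h_i\le1/R}h_i^3\le\frac{C\log R}{R^3},\qquad \sum_{h_i>1/R}h_i\le\frac{C\log R}R .$$
Since $\sum h_i=1$, the Cauchy–Schwarz inequality and (3) give $1-1/K\le Cp^{-3/2}\sqrt{\log p}$.

Apply Lemma 2 to all $\kappa=2^k\in[4,e^{p/2}]$. The corresponding intervals are disjoint, so
$$N\ge\frac{p^{5/2}}{C\sqrt{\log p}}.$$
Thus $p\le CN^{2/5}(\log N)^{1/5}$. ■

## V. Mesh design

We first construct a step length that is very accurate away from the centre. We then adjust it to cancel the error created at the centre. Let $K=1+\delta$, where
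$$\delta:=N^{-3/5},\qquad \varepsilon:=N^{-2/5},\qquad \lambda:=\log N,$$
so that $\delta^2=\varepsilon^3$. We also set
$$\mu:=\varepsilon/\lambda,\qquad \ell:=\varepsilon\lambda^2,\qquad n:=\lfloor1/\ell\rfloor,\qquad \tau_1:=\varepsilon\lambda^4,\qquad w(d):=\delta+\lambda\delta^2/d^2 .$$

### A. Local solutions

The radii are parametrized by a variable $\tau$. Let $y:=1-\tau$ and $z:=(y,\mu\kappa y)$, and let $|z|$ be the maximum norm. For a function of the form $F(\tau,\kappa)=y\hat F(z)$, we write $\|F\|_d:=\sup_{|z|\le1-d}|\hat F|$, with $z$ complex.

Given $\chi(\tau)$ and $\eta(\tau,\kappa)$, define
$$X:=\tau+\chi,\qquad Y:=\kappa(1+\kappa\eta),\qquad \psi:=(1/\tau,\ \tau Y-1).$$
Let $T_{\tau,t}$ be the step matrix of ladder (6) between the radii $X(\tau)$ and $X(\tau+t)$. Its defect is
$$\mathcal R(\tau,t):=(1+tY(\tau))\,T_{\tau,t}^{-1}\psi(\tau+t)-\psi(\tau).$$

**Lemma 7.** For $N$ large, there are $L(\tau)$, $\chi(\tau)$ and $\eta(\tau,\kappa)$ such that $\hat L,\hat\chi,\hat\eta$ are real polynomials and the following holds.

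(i) $\|L\|_d+\|\chi\|_d+\|\eta\|_d\le Cw(d)$ for $\ell\le d\le1/2$.

(ii) On $[\tau_1,1]$, $X$ is positive and increasing, and $L\ge y(\delta\tau+\delta^2/\tau^2)/C$.

(iii) On $[\tau_1,1]$, $|2\eta-L|\le C(|\kappa|w(\tau)^2+\mu w(\tau)/\tau)$ for $|\kappa|\le1/\mu$.

(iv) On $[\tau_1,1)$, $|\mathcal R(\tau,L(\tau))|\le(N+|\kappa|)^C|z|^n$ whenever $|z|\le1-\tau_1$. □

Lemma 7 is proved in the Appendix.

**Remark 2.** Away from the centre, the leading term of $L$ is $\frac43\delta\tau(1-\tau^3)$. Thus $r_i^3/(1-r_i^3)$ grows by a factor of about $K^4$ from one shell to the next. □

### B. Adjustment near the centre

Let $\alpha:=\lambda^{-B}$, where $B$ is a large constant, and let $P:=\alpha/\varepsilon$ and $M:=\lfloor P/8\rfloor$. The symbols $\lesssim$ and $\tilde O$ allow factors $C\lambda^C$, with $C$ independent of $B$. We take $N$ large after fixing $B$.

The map $\xi=\tan(\pi\kappa/4P)$ sends the strip $|\operatorname{Re}\kappa|<P$ onto the unit disc. Let $\Gamma$ be the preimage of the circle $|\xi|=1-1/M$. Its length is at most $CP\lambda$, and $P/2\le|\kappa|\le CP\lambda$ on it. Define
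$$\|F\|_*^2:=\frac1P\int_\Gamma|F|^2|d\kappa|=\frac4\pi\int_{|\xi|=1-1/M}\Big|F\cos\frac{\pi\kappa}{4P}\Big|^2|d\xi| .$$
Monotonicity of circular means and Plancherel's theorem give, for $v$ supported in $[0,1]$,
$$\Big\|\int v(\tau)e^{\pm2\kappa\tau}d\tau\Big\|_*\le CP^{-1/2}\|e^{2P\tau}v\|_{\mathcal L_2}. \tag{14}$$

Let $\mathcal V$ be the real span of the functions $\xi^j/\cos(\pi\kappa/4P)$, for odd $j$ with $3\le j\le M$. The effect of adding a function $a$ to the step length will be described by
$$\mathcal Aa(\kappa):=-\frac\kappa2\int_0^\infty a(\tau)\,\partial_\tau\big[Z(\kappa\tau)^2\big]d\tau .$$

**Lemma 8.** Let $\tau_*:=1/(P\lambda^2)$. To each $F\in\mathcal V$ one can associate linearly a real Lipschitz function $a$, supported in $[\tau_*,1/2]$, such that $\|F\|_*\le\alpha^4$ implies
$$\big\|e^{2P\tau}(|a|+|a'|/P)\big\|_{\mathcal L_q}\lesssim\alpha^4P^{-1-1/q}\qquad(q=2,\infty) \tag{15}$$
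and $\|\mathcal Aa-(\kappa/P)^2F\|_*\le C\alpha^4/\lambda^2$. □

**Proof.** Define the real odd function
$$b(\tau):=-\frac4{\pi\mathrm iP^2}\int_{\mathrm i\mathbb R}F(\kappa)e^{-2\kappa\tau}d\kappa .$$
Then $\int_0^\infty b\sinh(2\kappa\tau)\,d\tau=-2F/P^2$. In particular, $\int_0^\infty\tau b\,d\tau=0$.

On $\operatorname{Re}\kappa=P$, we have $\int|F|^2|d\kappa|\le CP\alpha^8$ and $|F|\le C\sqrt M\alpha^4e^{-\pi|\operatorname{Im}\kappa|/4P}$. Moving the contour to this line shows that $b$ satisfies (15) on $(0,\infty)$, and that $|b|\le C\sqrt\lambda\,\alpha^4/P$. Moving it to $\operatorname{Re}\kappa=3P/2$, where $|\xi|<e$, gives $|b|\le N^Ce^{M-3P\tau}$.

Set
$$a^0:=b+\frac4{\tau^2}\int_\tau^\infty tb(t)\,dt=b-\frac4{\tau^2}\int_0^\tau tb(t)\,dt .$$
For $k\ge2$, we have $\int_0^\infty a^0\tau^{2k-1}d\tau=\frac{k+1}{k-1}\int_0^\infty b\,\tau^{2k-1}d\tau$. The identity $Z^2=\cosh^2t-(\sinh^2t/t)'$ gives
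$$Z(t)^2=\sum_{k\ge2}\frac{k-1}{k+1}\,\frac{2^{2k-1}t^{2k}}{(2k)!}.$$
Hence $\mathcal Aa^0=(\kappa/P)^2F$ near zero, and so throughout the strip.

Let $a$ be $a^0$ times the piecewise linear cutoff that vanishes outside $[\tau_*,1/2]$ and equals one on $[2\tau_*,1/4]$. Young's convolution inequality gives (15).

On $\Gamma$, the cutoff near zero changes $\mathcal Aa^0$ by at most $C|\kappa|\,|\kappa\tau_*|^4\sup|b|\le C\alpha^4\lambda^{-5/2}$. The other cutoff changes it by at most $N^Ce^{-P/8}$. We conclude using $\|\cdot\|_*\le C\sqrt\lambda\sup_\Gamma|\cdot|$. ■

For $\|F\|_*\le\alpha^4$, we define the mesh by
$$\tau_{i+1}:=\tau_i+L(\tau_i)+a(\tau_i)\quad(1\le i\le N-2),\qquad \tau_N:=1,\qquad r_i:=r(X(\tau_i)). \tag{16}$$
Since $\delta^2=\alpha^3/P^3$, Lemma 7(ii) and (15) give $|a|/L\lesssim\alpha$. Hence $|a|\le L/2$. As $L=o(y)$, (16) is a valid mesh, and it depends continuously on $F$.

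Each step increases $\log(\tau/(1-\tau))$ by at least $\delta/C$. Since $N\delta\ge n\lambda^2$, we obtain
$$1-\tau_{N-1}\le e^{-2n}. \tag{17}$$
The defect of the last step is therefore at most $(N+|\kappa|)^Ce^{-2n}$ for $|\kappa|\le e^P$.

### C. Effect of the adjustment

Let $\Delta_i:=\tau_{i+1}-\tau_i$, and define
$$U_i:=e^\kappa\prod_{j=i}^{N-1}(1+\Delta_jY(\tau_j))^{-1},\qquad f_i:=U_i\det(\phi_i,\psi(\tau_i)).$$
Superscripts $\pm$ indicate evaluation at $\pm\kappa$. Since $\det T=1$ and $\psi(1)=(1,\kappa-1)$,
$$f_{i+1}-f_i=U_i\det\big(\phi_i,\mathcal R(\tau_i,\Delta_i)\big),\qquad W=\tfrac12(f_N^+-f_N^-). \tag{18}$$

**Lemma 9.** The mesh (16) satisfies $\|W-\mathcal Aa\|_*\lesssim\alpha^5$. □

**Proof.** We write $w$ for $w(\tau)$, and we use $\|w\|_{\mathcal L_2(\tau_1,1)}\le C\delta$ throughout.

*Amplitudes.* For $|\kappa|\le1/\varepsilon$ and all steps but the last,
$$\log(1+\Delta Y)=\kappa\Delta+\kappa^2\Delta(\eta-\Delta/2)+O(|\kappa|^3w^2\Delta).$$
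Summing, and using Lemma 7(iii), (15) and (17), gives
$$U_i=\exp\big(\kappa\tau_i+O(\varepsilon^2|\kappa|^2)\big). \tag{19}$$
Consequently, $f_1=U_1(\tau_1Y-1-sx_1^3/(3\tau_1))$ is analytic and bounded by $C$ on $|\kappa|\le1/\tau_1$. As $f_1(0)=-1$, we have $f_1=-1+\tilde O(\alpha)$ on $\Gamma$.

*One step.* Let $\kappa\in\Gamma$. Interpolating $t\mapsto\mathcal R(\tau_i,t)$ at $0$ and $L$ gives
$$\mathcal R(\tau_i,\Delta_i)=\Delta_i\,a(\tau_i)\,\mathcal R[0,L,\Delta_i]+O(N^Ce^{-n\tau_i}),$$
where the bracket is a second divided difference. In the reference case $X=\tau$, $Y=\kappa$, $\gamma=1$, direct expansion gives
$$\mathcal R(\tau,t)=-t^2(\kappa\tau-1)(\tau^{-3},s)+O(t^3).$$

Let $\tau\in[\tau_*,1/2]$ and multiply by $\operatorname{diag}(\tau,1/(P\tau))$. On the complex disc $|t|\le\tau_*/4$, the scaled reference defect is $\tilde O(1)$. By Lemma 7(i), the actual one differs from it by $\tilde O(Pw)$. Cauchy's estimates show that, in these coordinates, the divided difference equals the above coefficient of $t^2$ up to $\tilde O(P^3w)$.

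We expand $\phi_i$ in the basis $\psi^\pm(\tau_i)$, whose determinant is $-2\kappa(1+\tilde O(Pw))$. Then (18) becomes
$$f_{i+1}^\pm-f_i^\pm=\Delta_ia(\tau_i)\Big[\big(\beta^\pm+\tilde O(P^3w)\big)\frac{U_i^\pm}{U_i^\mp}f_i^\mp+\big(\beta_0^\pm+\tilde O(P^3w)\big)f_i^\pm\Big]+\text{rem}_i, \tag{20}$$
where $|\text{rem}_i|\le N^Ce^{-n\tau_i/2}(|f_i^+|+|f_i^-|)$. The coefficients, evaluated at $\tau_i$, are
$$\beta:=\frac{\kappa^3-2\kappa^2/\tau+2\kappa/\tau^2-1/\tau^3}{2\kappa},\qquad \beta_0:=\frac{1/\tau^3-\kappa^3}{2\kappa}.$$
They are $\tilde O(P^2)$ on the support of $a$, and they satisfy
$$\beta^+e^{2\kappa\tau}+\beta_0^+-\beta^-e^{-2\kappa\tau}-\beta_0^-=\kappa\,\partial_\tau\big[Z(\kappa\tau)^2\big]. \tag{21}$$
Since $n\tau_1\sim\lambda^2$, the factor $N^Ce^{-n\tau_i/2}$ is smaller than $e^{-2P\tau_i}$ times any fixed power of $1/N$.

*Summation.* By oddness, we may assume $\operatorname{Re}\kappa\ge0$. Suppose that $|f_i^-|\le2$ and $|f_i^+|\le2+P\tau_i$. Apart from the remainders, (15) and (19) bound the increments of $f^+$ by $\tilde O(\alpha^4P\Delta_i)$, and those of $f^-$ by $\tilde O(\alpha^4P\Delta_ie^{-P\tau_i})$. By induction,
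$$|f_i^-+1|\lesssim\alpha,\qquad |f_i^++1|\lesssim\alpha(1+P\tau_i),\qquad |f_i^--f_N^-|\lesssim\alpha^4e^{-P\tau_i}.$$

Sum (20) over $i$. In the term containing $U_i^+/U_i^-$, replace $f_i^-$ by $f_N^-$. In the three other terms, replace $f_i^\pm$ by $-1$. This costs $\tilde O(\alpha^5)$.

Next, drop the $\tilde O(P^3w)$ terms and replace the sums by integrals, keeping $u^\pm:=e^{\mp2\kappa\tau_i}U_i^\pm/U_i^\mp$ as step functions of $\tau$. By the Cauchy–Schwarz inequality, the cost is
$$\lesssim P^3\int w\,e^{2P\tau}(|a|+|a'|/P)\,d\tau\lesssim\delta P^{3/2}\alpha^4=\alpha^{11/2}.$$

By (19), $u^\pm=1+\sum_{k\ge2}u_k^\pm(\tau)(\varepsilon\kappa)^k$ with $|u_k^\pm|\le C$. Apply (14) and (15) to each term of this series and to each of the four terms of $\beta$. The integrals $\int a\beta^\pm e^{\pm2\kappa\tau}u^\pm d\tau$ then have norm $\tilde O(\alpha^4)$. Replacing $u^\pm$ by $1$ and $f_N^-$ by $-1$ costs $\tilde O(\alpha^5)$ in norm. With (21), we obtain
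$$\|W-W_0-\mathcal Aa\|_*\lesssim\alpha^5,\qquad W_0:=\tfrac12(f_1^+-f_1^-). \tag{22}$$

*The first shell.* The function $W_0$ is odd and bounded on $|\kappa|\le1/\tau_1$. Hence $W_0=p_1\kappa+p_3\kappa^3+\tilde O(\alpha^5)$ on $\Gamma$. Both $W$ and $\mathcal Aa$ are $O(\kappa^5)$ at the origin. Cauchy's formula applied to (22) thus gives $|p_1|P+|p_3|P^3\lesssim\alpha^5$. Therefore $\|W_0\|_*\lesssim\alpha^5$. ■

### D. Proof of the upper bound in Theorem 1

*Low frequencies.* For $B$ and then $N$ large, Lemmas 8 and 9 give $\|(P/\kappa)^2W-F\|_*\le\alpha^4$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. The map
$$F\mapsto F-\Pi_{\mathcal V}\big[(P/\kappa)^2W\big]$$
sends the ball of radius $\alpha^4$ in $\mathcal V$ continuously into itself. By Brouwer's theorem it has a fixed point, and we use the corresponding mesh.

The Taylor series of $(P/\kappa)^2W\cos(\pi\kappa/4P)$ in $\xi$ is real and odd, and has no linear term. At the fixed point, it has no term of degree at most $M$. Since $|\xi|\le\tan(\pi/8)<1/2$ for $|\kappa|\le P/2$, we get $|W|\le C2^{-M}$ on this disc. The Schwarz lemma then gives $|W|\le C2^{-M}|\kappa|^5$.

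The functions $3J_N/s$ and $3Z(\kappa)/s$ are products of factors $1+s/b$ with $b>0$. Their moduli are thus at least one for $\operatorname{Re}s\ge0$. By (7), $|G_{\mathbf r,K}-G|\le C2^{-M}$ for such $s$ with $|\kappa|\le P/2$.

*Intermediate frequencies.* Let $|\arg\kappa|\le\pi/4$ and $P/2\le|\kappa|\le e^P$. Let $k$ be the first index with $1-\tau_k\le P/(4|\kappa|)$. By (17), $k<N$, and $1-\tau_k\ge P/(8|\kappa|)$.

For $i\ge k$, we have $a(\tau_i)=0$ and $|z|\le1/2$. The defects are thus at most $(N+|\kappa|)^C2^{-n}$. Moreover, $\kappa\eta$ and $\kappa\Delta_i$ are $o(1)$, so $|1+\Delta_iY|\ge e^{|\kappa|\Delta_i/2}$. Hence $|U_i|\le|e^\kappa|$ and $|U_k|\le|e^\kappa|e^{-P/16}$.

By induction in (5), the argument of $J_i/c_i$ lies between $0$ and $\arg s$. It follows that $|c_i|$ and $|J_i|$ are nondecreasing in $i$. Also, $|c_N/J_N|\le3/|s|+K/5\le1$. Summing (18) from $k$ gives
$$|3(\kappa-1)G_{\mathbf r,K}-1|=\frac{|f_N|}{|e^\kappa J_N|}\le(N+|\kappa|)^Ce^{-P/16}.$$
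Since $3(\kappa-1)G-1=O(e^{-|\kappa|})$, the error is at most $e^{-P/32}$ for $P/2\le|\kappa|\le\kappa_0:=e^{P/C}$.

*High frequencies.* Let $\operatorname{Re}s\ge0$ and $|s|\ge\kappa_0^2$. By their partial fraction expansions, $|G|$ and $|G_{\mathbf r,K}|$ are at most $\sqrt2$ times their values at $s=\kappa_0^2$. These values are at most $C/\kappa_0+e^{-P/32}$.

Altogether, $E(\mathbf r,1+\delta)\le e^{-P/C}$, where $P=N^{2/5}(\log N)^{-B}$. We apply (4) and replace $B$ by $B+1$. This completes the proof of Theorem 1. ■

## VI. Conclusion

We have determined the best accuracy of the corrected surface concentration of [1], for constant diffusivity and a uniform initial profile. An $\mathcal L_2$ gain $e^{-p}$ requires $p^{5/2}$ shells, up to powers of $\log p$, and that many suffice. Without the correction, the number of shells must be exponential in $p$.

The proof gives no useful bound for the small orders employed in battery management systems, and the outer shells it produces are very thin. Numerical optimization of the radii for small $N$, starting from the rule in Remark 2, is a natural next step. Removing the logarithmic factors remains open.

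## Appendix: Proof of Lemma 7

Write $\eta=\sum\eta_k(\tau)\kappa^k$ and $S\eta:=(\eta-\eta_0)/\kappa$. A subscript $+$ denotes evaluation at $\tau_+:=\tau+L$, with $\kappa$ fixed. Primes denote $\tau$-derivatives, and
$$DF:=\int_0^1F'(\tau+tL)\,dt,\qquad\text{so that}\quad L\,DF=F_+-F.$$

*The equations.* We introduce one more unknown $\theta(\tau)$ and consider
$$\begin{aligned}
D\theta&=-\tfrac12(\eta_0^2-L\eta_0+L^2/3),&&\text{(a)}\\
X^3/3&=\tau^3/3+\tau^2\eta_0+\tau\eta_1+\eta_2/2-\theta,&&\text{(b)}\\
1+D\chi&=X^2/\big(\gamma(X,X_+)\,\tau\tau_+\big),&&\text{(c)}\\
2\eta&=L+\kappa\eta(L-\eta)-(1+LY)\,DS\eta.&&\text{(d)}
\end{aligned}$$
These equations imply $\mathcal R(\tau,L)=0$, as we now check. Equation (c) states that the step has $\rho=L/(\tau\tau_+)$. The coefficients of $\kappa^0$ and $\kappa^1$ in (d) give
$$D\eta_1=L-2\eta_0,\qquad 2\eta_1+D\eta_2=\eta_0(L-\eta_0)-L\,D\eta_1 .$$
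Subtracting (b) at $\tau$ from (b) at $\tau_+$, and using these identities and (a), yields $m=\tau_+^2L(1+D\eta_0)$. Multiplying (d) by $\kappa^3L/(1+LY)$ then gives
$$Y_+=\frac Y{1+LY}+\frac{sm}{\tau_+^2}.$$
Substitution in (5) shows that $T(\rho,m)\psi=(1+LY)\psi_+$, as claimed.

*The remainders.* Let $\mathcal S$ be the set of quadruples $(L,\chi,\theta,\eta)$ whose hatted versions are real polynomials of total degree at most $2n$, with only $\eta$ depending on $\kappa$, and such that
$$\|L\|_d,\ \|\chi\|_d,\ \|\eta\|_d\le60\,w(d),\qquad \|\theta\|_d\le\lambda\delta^2\qquad(\ell\le d\le1/2).$$
This set is compact and convex. Since $n\ell\le1$, Bernstein's growth inequality extends the bounds to $d\ge\ell/2$, up to a constant.

Let $|z|\le1-d$ and $w=w(d)$. Then $|\tau|\ge d$, $w=o(\mu)$ and $\mu=o(d)$. The shift $\tau\mapsto\tau+tL$ multiplies $z$ by $1-t\hat L$. Cauchy's estimates therefore give
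$$|DF|\le C\|F\|_{d/2}/d,\qquad |DF-F'|\le Cw\|F\|_{d/2}/d^2,$$
$$\|\eta_1\|_d\le C\mu w,\qquad \|\eta_2\|_d\le C\mu^2w,\qquad \|DS\eta\|_d\le C\mu w/d .$$
From (6), $\gamma(X,X_+)=1+\frac23\delta(4\tau^3-1)+O(\delta w)$. Hence (a)–(d) can be written as
$$\begin{aligned}
\theta'&=-\tfrac12(\eta_0^2-L\eta_0+L^2/3)+R_1,& |R_1|&\le C\lambda\delta^2w/d^2,\\
\eta_0&=\chi+\theta/\tau^2+R_2,& \|R_2\|_d&\le C\mu w/d,\\
\chi'&=\tfrac23\delta(1-4\tau^3)+(2\chi-L)/\tau+R_3,& |R_3|&\le Cw^2/d^2,\\
2\eta&=L+R_4,& \|R_4\|_d&=o(w),
\end{aligned}$$
where in addition $\|R_4|_{\kappa=0}\|_d\le C\mu w/d$.

*The fixed point.* Evaluate the $R_j$ and the quadratic term of the first line at an element of $\mathcal S$. Solve the resulting linear system for $(\tilde L,\tilde\chi,\tilde\theta,\tilde\eta)$, with $\tilde\theta(1)=\tilde\chi(1)=0$. The system is triangular. The first line gives $\tilde\theta$, the second and fourth give $2\tilde\chi-\tilde L$, and the third gives $\tilde\chi$.

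We integrate along the segment from $\tau$ to $1$. Since $\int_\ell^1w(t)^2dt\le C\delta^2$ and $\lambda w(\ell)/\ell\to0$,
$$\tilde\theta=\frac12\int_\tau^1(\eta_0^2-L\eta_0+L^2/3)\,dt+o(\delta^2|y|),\qquad \|\tilde\theta\|_d\le C\delta^2. \tag{23}$$
The other equations give
$$\tilde\chi=\tfrac23\delta(\tau-\tau^4)+2\int_\tau^1\frac{\tilde\theta}{t^3}\,dt+O\Big(\frac{|y|\mu w}d\Big),\qquad \tilde L=2\tilde\chi+\frac{2\tilde\theta}{\tau^2}+O\Big(\frac{|y|\mu w}d\Big). \tag{24}$$
As $|\tau-\tau^4|\le14|y|$ and $\delta^2/d^2\le w/\lambda$, the norms of $\tilde L$, $\tilde\chi$ and $\tilde\eta$ are at most $20w$.

Apply to the four hatted functions the de la Vallée Poussin mean for the rotations $z\mapsto e^{\mathrm it}z$. It preserves terms of degree at most $n$, removes those of degree above $2n$, and has norm at most $3$ for every $\|\cdot\|_d$. We obtain a continuous map of $\mathcal S$ into itself. We take a fixed point, which satisfies (i).

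At this point, each hatted unknown differs from its tilded version by a bounded function vanishing to order $n$ at $z=0$. For $|z|\le1-2\ell$, the Schwarz and Cauchy estimates bound these differences by $C|z|^n$. They also show that (a)–(d) hold with errors $O(N|z|^n)$. Cauchy's estimate on $|\kappa|=1/\mu$ bounds the errors in the two coefficient identities by $O(N|y|^n)$.

*Properties (ii)–(iv).* Let $\tau\in[\tau_1,1]$ and $d=\min(\tau,1/2)$. Then $y^n\le e^{-\lambda^2/2}$, and (iii) follows from (d). The function $X$ is positive and increasing because $\chi/\tau$ and $\chi'$ are $o(1)$.

The weighted arithmetic–geometric mean inequality gives $\delta\varepsilon/d\le\delta d+\delta^2/d^2$. Thus $\mu w/d=o(\delta\tau+\delta^2/\tau^2)$. By (24), $L\ge\delta y/C$ on $[1/2,1]$.

The integrand in (23) is at least $L^2/12$. Hence $\tilde\theta\ge-o(\delta^2)$ on $[1/2,1]$ and $\tilde\theta\ge\delta^2/C$ on $[\tau_1,1/2]$. Inserting these bounds in (24) proves (ii).

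Finally, repeat the computation of $\mathcal R(\tau,L)$ with the errors included. Since $0\le y_+\le y$, and each error is multiplied by at most $(N+|\kappa|)^C$, we obtain (iv). ■
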